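# ON THE MEMORY REQUIRED BY MARGINAL INTEGRATION IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee (2004) proved that local linear marginal integration attains the univariate rate $n^{-2/5}$ when the predictor has dimension $d\le4$, whether or not the regression is additive. The method builds a $d$-variate smoother to obtain a single curve, and we ask how much any method must store. Suppose that the regression function and the unknown design density have Hölder smoothness $s$ and $\beta$, where $1/2\le\beta\le s$, and that the density is bounded away from zero on a cube. For $d\le(s+\beta)(2+1/s)$ we find, up to logarithmic factors, the minimax risk among all estimators that keep $B$ bits and read the sample $P$ times in the same order, where $BP\le n$. For $s=2$ and $\beta=1$, again up to logarithmic factors, one pass and the univariate memory $n^{1/5}$ give the rate $n^{-2/5}$ if and only if $d\le4$. In dimensions five, six and seven, the necessary and sufficient memory for one pass is $n^{1/3}$, $n^{8/15}$ and $n^{4/5}$. The failure for $d\ge5$ persists with $o(\log n)$ passes in arbitrary data-independent orders.

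*AMS 2020 subject classifications.* Primary 62G08; Secondary 62C20, 68W27.

*Keywords.* Marginal integration, curse of dimensionality, minimax risk, limited memory.

## 1. INTRODUCTION

Let $(\boldsymbol X_i,Y_i)$, $1\le i\le n$, be a random sample with design density $f$ on $[0,1]^d$, $d\ge2$, and regression function $m$. Write $\boldsymbol x=(x_1,\boldsymbol z)$. For a known weight function $q$, the marginal effect of the first predictor is

$$\alpha(t)=\int m(t,\boldsymbol z)q(\boldsymbol z)\,d\boldsymbol z .\tag{1.1}$$

In an additive model this is the first component function plus a constant. In general it is a partial mean in the sense of Newey (1994).

Linton and Nielsen (1995) estimated $\alpha$ by inserting a $d$-variate pilot smoother in (1.1). Lee (2004) showed that, when $m$ has two continuous derivatives and $f$ is Lipschitz, the local linear pilot gives the rate $n^{-2/5}$ for $d\le4$. That result includes the boundary and does not use additivity. Hengartner and Sperlich (2005) obtained optimal rates with more covariates by modifying the pilot, under different conditions. Later work on related functionals includes Bonvini and Kennedy (2022) and Holzmann and Meister (2024).

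These results concern sample size. They leave open the other standard objection to marginal integration, which is that it passes through a full-dimensional object, whereas smooth backfitting (Mammen *et al.*, 1999) uses only one- and two-dimensional marginals. For $d=4$, the pilot with bandwidth $n^{-1/5}$ has about $n^{4/5}$ effective parameters, while the curve it produces has about $n^{1/5}$. Is this a defect of the method, or a property of the problem?

We answer this by measuring an estimator by the number of bits it stores while reading the data. The measure covers kernel, series and stochastic gradient methods alike. For Hölder smoothness $1/2\le\beta\le s$ and $d\le(s+\beta)(2+1/s)$, we determine the minimax risk, up to logarithmic factors, jointly in the sample size, the memory and the number of passes. With the smoothness considered by Lee (2004), the problem is univariate in both sample size and memory exactly when $d\le4$. In dimensions five to seven the univariate rate is still attainable, but every one-pass estimator attaining it must store polynomially more than the curve itself. We also give a lower bound for estimators that reshuffle the data between passes.

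The closest results on memory in regression are those of Zhang and Simon (2022) and Quan and Lin (2024). There the target is the regression function, and the required memory is essentially the size of the answer. Here the binding constraint can come from the nuisance functions. Bounds beyond the size of the answer are known for testing problems; see Diakonikolas *et al.* (2019) and Garg *et al.* (2026).

Our proofs build on several earlier ideas. The estimator combines a doubly robust correction (see Robins *et al.*, 2008) with multilevel Monte Carlo integration (Heinrich, 2001). The lower bounds use correlated perturbations of two nuisance functions, as in Robins *et al.* (2009), and Fisher information under a bit constraint, as in Barnes *et al.* (2020). Lemma 4.1 is a second-moment version of inequalities of Hadar *et al.* (2019) and Liu (2021), which we prove directly for general distributions. The colouring device in Section 4.4 comes from the theory of branching programs (see Beame *et al.*, 2001).

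## 2. MARGINAL INTEGRATION WITH LIMITED MEMORY

Let $\|\cdot\|_s$ denote the Hölder norm on $[0,1]^d$. It bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of highest order. Fix $L\ge2$ and $1/2\le\beta\le s$. We make the following assumptions.

(A1) The weight $q$ is continuous on $[0,1]^{d-1}$ and $\int q=1$.

(A2) The design density is unknown, with $f\ge1/L$ and $\|f\|_\beta\le L$.

(A3) The regression function satisfies $\|m\|_s\le L$.

(A4) The conditional variance satisfies $\mathrm{Var}(Y|\boldsymbol X)\le L$.

A *$(B,P)$-estimator* has a state in $\{0,1\}^B$ and reads the observations $P$ times, each time in the order $1,\dots,n$. Each new state is a measurable function of the previous state, the current observation, the step number and a random seed independent of the data. The estimate $\widehat\alpha$ is a function of the final state and the seed. Computing time is unrestricted. Define

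$$R(n,B,P)=\inf_{\widehat\alpha}\ \sup\Big[E\int_0^1\{\widehat\alpha(t)-\alpha(t)\}^2dt\Big]^{1/2},$$

where the infimum is over $(B,P)$-estimators and the supremum is over distributions satisfying (A2)–(A4).

Throughout, $c$ and $C$ denote positive constants depending only on $d,s,\beta,L,q$. We write $x\lesssim y$ if $x\le C(\log n)^Cy$ for all large $n$. To state the theorems, put $r_0=n^{-(s+\beta)/d}$ and

$$r_1(H)=(nH)^{-\frac{s+\beta}{2s+d+1}},\quad r_2(H)=(n^2H)^{-\frac{s+\beta}{2s+2\beta+2d+1}},\quad r_3(H)=(nH)^{-\frac{s+\beta}{2s+2\beta+d+1}},$$

and let

$$r=\max\big\{n^{-s/(2s+1)},\ B^{-s},\ r_1(BP),\ r_2(BP)\big\}.\tag{2.1}$$

Our estimator starts from the identity

$$\mu+gf(m-\mu)=m-(1-fg)(m-\mu),\tag{2.2}$$

in which $\mu$ and $g$ are piecewise polynomial approximations of $m$ and $1/f$. We expand the marginal integral of the left side over successive resolutions. Each increment is integrated over a few randomly chosen cells in the $\boldsymbol z$ direction, and these cells are replaced as the data are read. Section 4.1 gives the construction, which uses the values of $s,\beta,L$.

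**THEOREM 2.1.** *Assume (A1) and $BP\le n$. There is a $(B,P)$-estimator such that, uniformly under (A2)–(A4),*

$$\sup_{0\le t\le1}E\{\widehat\alpha(t)-\alpha(t)\}^2\lesssim\max(r,r_0)^2 .$$

The next theorem gives the converse. Its proof uses only standard normal errors.

**THEOREM 2.2.** *Assume (A1) and $BP\le n$. Then*

$$R(n,B,P)\gtrsim n^{-s/(2s+1)}+B^{-s}+\min\{r_2(BP),r_3(BP)\}.\tag{2.3}$$

*If $r\ge r_0$, then*

$$r\lesssim R(n,B,P)\lesssim r.\tag{2.4}$$

*In particular, (2.4) holds for all $B,P$ with $BP\le n$ when $d\le(s+\beta)(2+1/s)$.*

The first two terms of (2.1) are those of univariate regression. The last two are the price of not knowing the design. Indeed, suppose $f$ were known, and let $K$ be the projection kernel onto piecewise polynomials of degree $\lceil s\rceil-1$ with mesh $h$. The average of $K(t,X_{i1})q(\boldsymbol Z_i)Y_i/f(\boldsymbol X_i)$ would have bias $O(h^s)$ and variance $O(1/(nh))$, and would need only $O(1/h)$ running sums in every dimension.

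The condition $r\ge r_0$ says that a cube of side $r^{1/(s+\beta)}$, the finest one used, has volume at least $1/n$. It plays the role of the bandwidth condition in Lee (2004). When $r<r_0$ our bounds need not match.

Now take $s=2$ and $\beta=1$. For $d\le7$, (2.4) shows that $R(n,B,P)\lesssim n^{-2/5}$ if and only if

$$B\gtrsim n^{1/5}\quad\text{and}\quad BP\gtrsim n^{\gamma_d},\qquad \gamma_d=\frac{\max(3,\ 2d-5,\ 4d-16)}{15}.$$

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\gamma_d$ | 1/5 | 1/5 | 1/5 | 1/3 | 8/15 | 4/5 |

For example, with $n^{1/5}$ bits and $d=5$, about $n^{2/15}$ passes are necessary and sufficient. For $d\ge8$, (2.3) shows that the univariate rate requires $BP\gtrsim n$.

## 3. MARGINAL INTEGRATION WITH REORDERED DATA

Iterative methods often reshuffle the sample between passes. This brings new pairs of observations close together in time, so Theorem 2.2 does not apply. Let $R^*(n,B,P)$ be the minimax risk when each pass may use its own permutation of $1,\dots,n$. The permutations may depend on the seed, but not on the data.

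**THEOREM 3.1.** *Assume (A1), and suppose that $H=64^PPB\le n$. Then*

$$R^*(n,B,P)\gtrsim n^{-s/(2s+1)}+B^{-s}+\min\{r_2(H),r_3(H)\}.$$

This is enough to show that the critical dimension survives reordering.

**THEOREM 3.2.** *Assume (A1), and let $s=2$ and $\beta=1$.*

*(i) If $d\le4$, then $R(n,\lceil n^{1/5}\rceil,1)\lesssim n^{-2/5}$.*

*(ii) If $d\ge5$ and $B=n^{1/5+o(1)}$, then $R(n,B,P)\ge n^{-33/85-o(1)}$ for $P=n^{o(1)}$, and $R^*(n,B,P)\ge n^{-33/85-o(1)}$ for $P=o(\log n)$.*

Since $33/85<2/5$, the loss in (ii) is polynomial. With $o(\log n)$ reordered passes, Theorem 3.1 also shows that the memory exponents $8/15$ and $4/5$ remain necessary for $d=6$ and $d=7$. For $d=5$ it gives only $4/15$ in place of $1/3$.

The agreement of the threshold with that of Lee (2004) is special to $s=2$. For $\beta=1$ and general $s\ge2$, the bounds of Section 2 show that one pass with $n^{1/(2s+1)}$ bits gives the univariate rate, up to logarithmic factors, exactly when $d\le3+2/s$. Thus higher order local polynomials, which enlarge the range of dimensions in Lee (2004), do not enlarge the range in which univariate memory suffices.

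## 4. PROOFS

We call a quantity *negligible* if it is $O(n^{-A})$ for every $A$. Auxiliary notation in Sections 4.1 and 4.2 is local to those sections.

### 4.1. Proof of Theorem 2.1

Put $H=BP$, $\epsilon=\max\{r,(n/\log^4n)^{-(s+\beta)/d}\}$, $h=\epsilon^{1/s}$ and $\delta=\epsilon^{1/(s+\beta)}$. Then $n\delta^d\ge\log^4n$, and

$$\frac1{nh}\le\epsilon^2,\qquad \frac1H\le\frac1B\le h,\qquad \frac{\delta^{2\beta-d-1}}{nH}\le\epsilon^2,\qquad \frac{\delta^{-2d-1}}{n^2H}\le\epsilon^2.\tag{4.1}$$

It suffices to obtain error $\lesssim\epsilon$ with $\lesssim B$ bits. Indeed, dividing $B$ by a power of $\log n$ changes $r$ only by such a power, and the zero estimator suffices if the quotient is below one.

*Step 1: a multilevel expansion.* Let $p=\lceil s\rceil-1$. A dyadic cube of level $k$ has side $2^{-k}$. On each such cube, let $\mu_k$ and $g_k$ be the $L^2(f)$ projections of $m$ and $1/f$ onto polynomials of degree at most $p$. Set $\mu_{-1}=g_{-1}=0$. The projections reproduce polynomials and are uniformly bounded in the supremum norm, so

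$$\|m-\mu_k\|_\infty\le C2^{-ks},\qquad\|1/f-g_k\|_\infty\le C2^{-k\beta}.\tag{4.2}$$

Let $k_*=\lceil\log_2(1/\delta)\rceil$ and $i_*=\lceil\log_2(1/h)\rceil$. Let $K_i$ be the kernel of the $L^2[0,1]$ projection onto piecewise polynomials of level $i$ and degree at most $3p$. Put $\kappa_{k_*}=K_{k_*}$, and $\kappa_i=K_i-K_{i-1}$ for $k_*<i\le i_*$. Then $|\kappa_i|\le C2^i$. For $i>k_*$, the function $\kappa_i(t,\cdot)$ is supported on one dyadic interval of level $i-1$ and annihilates polynomials of degree at most $3p$. Fix $t$ and write

$$[\varphi]_i=\int\kappa_i(t,x_1)q(\boldsymbol z)\varphi(\boldsymbol x)\,d\boldsymbol x .$$

Then $\sum_i[m]_i=\alpha(t)+O(\epsilon)$.

For $i>k_*$, let $l_i$ and $l_i'$ be the least integers $k\ge0$ such that $2^{-is-k\beta}\le\epsilon$ and $2^{-i\beta-ks}\le\epsilon$, respectively. For $i=k_*$ let both equal $k_*$. Since $\beta\le s$, we have $l_i\le l_i'\le k_*$. With $g=g_{l_i}$ and $\mu=\mu_{l_i'}$, we claim that

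$$\big|[(1-fg)(m-\mu)]_i\big|\le C\epsilon.\tag{4.3}$$

For $i=k_*$ this follows from (4.2). For $i>k_*$, fix $\boldsymbol z$ and let $\bar m,\bar f$ be the Taylor polynomials of $m,f$ in $x_1$ at $t$, of degrees $p$ and $\lceil\beta\rceil-1$. Then

$$(1-fg)(m-\mu)=(1-fg)(m-\bar m)+(\bar f-f)g(\bar m-\mu)+(1-\bar fg)(\bar m-\mu).$$

On the support of $\kappa_i(t,\cdot)$, the first two terms are $O(2^{-l_i\beta-is})$ and $O(2^{-i\beta-l_i's})$. The third is annihilated. This proves (4.3).

In the left side of (2.2), refine $\mu$ and $g$ alternately, starting from zero and stopping at levels $l_i'$ and $l_i$. With $k'=\min(k-1,l_i)$, this gives

$$[m]_i=\sum_{k=0}^{l_i}[(g_k-g_{k-1})f(m-\mu_k)]_i+\sum_{k=0}^{l_i'}[(\mu_k-\mu_{k-1})(1-fg_{k'})]_i+O(\epsilon).\tag{4.4}$$

Call the summands terms of type I and type II. There are $O(\log^2n)$ terms in all. We estimate them in parallel from the same data, so it suffices to treat one.

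Fix a term, and put $\sigma=2^{-k}$ and $\tau=2^{-i}\le\sigma$. By the definitions of the levels,

$$c\delta\le\sigma\le1,\qquad\tau\ge ch,\qquad \tau^s\sigma^\beta\ge c\epsilon\ \text{ (type I)},\qquad\tau^\beta\sigma^s\ge c\epsilon\ \text{ (type II)}.\tag{4.5}$$

Set

$$U=\sigma^{-d},\qquad V=\tau^{-1}\sigma^{1-d},\qquad T=\min\{n/6,\ (UV)^{1/2}\sigma^{-s-\beta}\log^3n\}.$$

Then $V\ge U$, and $T\ge U\log^3n$ for large $n$.

*Step 2: nearly unbiased pilots.* Let $D$ be a cube of level at most $k$. Let $\psi$ be a basis of the polynomials of degree at most $p$, orthonormal for the uniform distribution on $D$. The matrix $G=|D|^{-1}\int_D\psi\psi^Tf$ has eigenvalues in $[1/L,L]$. Each of the two projections on $D$ has coefficient vector $\theta=G^{-1}e$, where $e=|D|^{-1}\int_D\psi mf$ or $e=|D|^{-1}\int_D\psi$.

Take $\Lambda=\lceil\log^2n\rceil$ consecutive batches of observations, with independent Poisson sizes of mean $T/\Lambda$. Starting from $\theta_0=0$, put

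$$\theta_j=\theta_{j-1}+L^{-1}(\widehat e_j-\widehat G_j\theta_{j-1}),\qquad1\le j\le\Lambda.$$

Here $\widehat G_j$ and $\widehat e_j$ are the sums of $\psi\psi^T$ and $\psi Y$ over the points of batch $j$ in $D$, multiplied by $\omega=\Lambda/(T|D|)$. For the projection of $1/f$ we use the known $e$. These estimates are unbiased with variances $O(\omega)$, and $\omega=O(1/\log n)$. Since $\|I-G/L\|\le1-L^{-2}$, the bias of $\theta_\Lambda$ is negligible. Also,

$$E|\theta_j-\theta|^2\le\{(1-L^{-2})^2+C\omega\}E|\theta_{j-1}-\theta|^2+C\omega .$$

Hence

$$E\sup_D|\psi^T(\theta_\Lambda-\theta)|^2\lesssim1/(T|D|).\tag{4.6}$$

Pilots on disjoint cubes are independent, because the batch sizes are Poisson.

*Step 3: the estimator.* A *round* consists of $\Lambda$ batches for the pilots $\widehat g$, another $\Lambda$ batches for the pilots $\widehat\mu$, and a final batch of Poisson size with mean $T$. Let $\widehat\Delta$ be $\widehat g_k-\widehat g_{k-1}$ for type I, and $\widehat\mu_k-\widehat\mu_{k-1}$ for type II. For a dyadic cube $Q\subset[0,1]^{d-1}$ of level $k$, put $w_Q(\boldsymbol x)=\kappa_i(t,x_1)q(\boldsymbol z)1_Q(\boldsymbol z)$. According to the type, define

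$$W_Q=\frac1T\sum (w_Q\widehat\Delta)(\boldsymbol X)\{Y-\widehat\mu_k(\boldsymbol X)\}\quad\text{or}\quad W_Q=\int w_Q\widehat\Delta-\frac1T\sum(w_Q\widehat\Delta\,\widehat g_{k'})(\boldsymbol X),$$

where the sums run over the final batch. The three parts of a round are independent. Thus $\sum_QW_Q$ estimates the term with negligible bias.

Use $N=\lfloor n/(6T)\rfloor$ consecutive rounds, with the same batches in every pass. In each round of each pass, draw $\lceil B\sigma\rceil$ cubes $Q$ independently and uniformly. The estimate of the term is the average of $W_Q/|Q|$ over draws, rounds and passes. Finally, add the estimates of all terms and truncate the result at $\pm L\int|q|$. The batches require more than $n$ observations with negligible probability. Because of the truncation, we may therefore analyse the estimator as if the sample were unlimited.

For each drawn $Q$, only $O(2^k)$ pilot cubes meet $[0,1]\times Q$, and their coefficients are discarded after the round. Every contribution to $W_Q$ is a piecewise polynomial in $t$, and is added at once to a common array of $O(2^{i_*})$ coefficients. Since $2^k\le2^{i_*}\le2B$, we store $O(B)$ numbers per term.

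Except with probability $O(n^{-3})$, all $|Y_j|\le n^2$. All stored numbers, and all factors by which rounding errors are amplified, are then at most $n^{C\Lambda}$. So $C\Lambda\log n$ bits per number make the total rounding error $O(n^{-1})$.

*Step 4: the variance.* Let $(A_1,A_2)$ be $(\sigma^\beta,\sigma^s)$ for type I and $(\sigma^s,\sigma^\beta)$ for type II. Condition on the pilots, and take supremum norms on the level $k$ cube that contains the support of $w_Q$.

For type I, $W_Q/|Q|$ has mean at most $C\|\widehat\Delta\|\,\|m-\widehat\mu_k\|$ in absolute value. Its variance is at most $C(V/T)\|\widehat\Delta\|^2(1+\|\widehat\mu_k\|^2)$.

For type II, the variance is at most $C(V/T)\|\widehat\Delta\|^2\|\widehat g_{k'}\|^2$. If $i=k_*$, the absolute mean is at most $C\|\widehat\Delta\|\,\|1-f\widehat g_{k-1}\|$. If $i>k_*$, it is at most $C\tau^\beta\|\widehat\Delta\|\,\|\widehat g_{k'}\|$, because $\kappa_i$ annihilates $\widehat\Delta(1-\bar f\widehat g_{k'})$.

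In all cases, independence, (4.2) and (4.6) give

$$E(W_Q/|Q|)^2\lesssim(A_1^2+U/T)(A_2^2+V/T).\tag{4.7}$$

We also have $\mathrm{Var}(\sum_QW_Q)\lesssim1/(T\tau)$. To see this, integrate out the final batch, then $\widehat\mu$, then $\widehat g$. The final batch contributes $\lesssim T^{-1}\int\kappa_i^2\le C/(T\tau)$. The conditional mean is affine in each group of pilots. A pilot of level $l\le k$ enters it through $2^{l(d-1)}$ independent cubes. By (4.6), each contributes $\lesssim2^{-2l(d-1)}2^{ld}/T$ to the variance, for a total of order $2^l/T\le1/(T\tau)$.

Given the data and the batches, the draws are independent. The variance of the estimated term is therefore $\lesssim1/(NT\tau)$ plus $1/(NH\sigma)$ times the right side of (4.7). Now use $N\ge n/(12T)$, the choice of $T$, and $2A_1A_2(UV)^{1/2}\le A_1^2V+A_2^2U$. This bounds the variance, up to logarithmic factors, by

$$\frac1{n\tau}+\frac1{H\sigma}\Big\{\frac{A_1^2V+A_2^2U}{n}+\frac{UV}{n^2}\Big\}\le\frac1{n\tau}+\frac{\sigma^{2\beta-d-1}}{nH}+F_1+F_2,$$

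where

$$F_1=\frac{A_1^2\sigma^{-d}}{nH\tau},\qquad F_2=\frac{\sigma^{-2d}}{n^2H\tau}.$$

*Step 5: the exponents.* The first two terms on the right are $O(\epsilon^2)$ by (4.1) and (4.5). The quantities $F_1,F_2$ are monomials in $(\sigma,\tau)$ and decrease in $\tau$. It is therefore enough to check them at the vertices of the lower boundary of (4.5), ignoring constants. At $(\sigma,\tau)=(1,h)$ and $(\delta,\delta)$, both are at most $\epsilon^2$ by (4.1).

Type II has one more vertex. With $\vartheta=\beta/s$, it is

$$\tau=h=\delta^{1+\vartheta},\qquad\sigma=h^{1-\vartheta}=\delta^{1-\vartheta^2}.$$

Put $d'=d-2s$. If $d'(1-\vartheta)\le1$, then $F_1\le1/(nHh^2)\le\epsilon^2$. Otherwise $\vartheta<1$, and $2s\ge1$ gives

$$d'\vartheta^2+2s(1-\vartheta)\ge\frac{\vartheta^2}{1-\vartheta}+1-\vartheta\ge\vartheta .$$

This inequality implies $\sigma^{-d'}/h\le\delta^{2\beta-d-1}$, so again $F_1\le\epsilon^2$.

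If $2d\vartheta\ge1$, then $\sigma^{-2d}/h\le\delta^{-2d-1}$, and $F_2\le\epsilon^2$. Otherwise $d<s/(2\beta)\le s$, and $F_2\le h^{-2s}/(nh)^2\le\epsilon^2$. All bounds are uniform in $t$, so the theorem follows from (4.4). ∎

### 4.2. An inequality for inner products

**LEMMA 4.1.** *Let $U_1,\dots,U_K,V_1,\dots,V_K$ be independent, centred and square integrable, with $E\min(U_k^2,1)\le\nu$ and $E\min(V_k^2,1)\le\nu$. Suppose that $\Pi$ takes at most $2^H$ values, and that the vectors $U,V$ are conditionally independent given $\Pi$. Then, for an absolute constant $C$,*

$$E\{U^TE(V|\Pi)\}^2\le C\nu H+C\sum_kE\big[U_k^2V_k^2\,1\{\max(|U_k|,|V_k|)>1\}\big].$$

*Proof.* We first prove the bound $C\nu H$ when all coordinates are bounded by 2 and have variance at most $\nu$. Let bars denote expectations given $\Pi$, and put $Z=(U-\bar U)^T(V-\bar V)$. The variables $U^T\bar V$, $\bar U^T(V-\bar V)$ and $Z$ are orthogonal and sum to $U^TV$. Hence

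$$E(U^T\bar V)^2\le\sum_kEU_k^2V_k^2-EZ^2 .$$

Let $\mathcal G_k$ be generated by $\Pi$, $(U_l)_{l<k}$ and $(V_l)_{l>k}$. Let $x_k,y_k,e_k,e_k'$ be the expectations of $U_k,V_k,U_k^2,V_k^2$ given $\mathcal G_k$. The variables $Z_k=(U_k-x_k)(V_k-y_k)$ are orthogonal.

Given $\Pi$, the expectation of $Z_k(U_l-\bar U_l)(V_l-\bar V_l)$ factorizes. Its $U$ factor vanishes for $l<k$, and its $V$ factor vanishes for $l>k$. It follows that $EZZ_k=EZ_k^2$. Bessel's inequality gives

$$EZ^2\ge\sum_kE(e_k-x_k^2)(e_k'-y_k^2).$$

Since $Ee_ke_k'=EU_k^2V_k^2$, we obtain

$$E(U^T\bar V)^2\le\sum_kE(x_k^2e_k'+y_k^2e_k).\tag{4.8}$$

Let $\iota_k=I(U_k;\mathcal G_k)+I(V_k;\mathcal G_k)$, where $I$ denotes mutual information. The two independence assumptions give $I(U_k;\mathcal G_k)=I(U_k;\Pi\,|\,(U_l)_{l<k})$, and likewise for $V_k$ in the reverse order. By the chain rule, $\sum_k\iota_k\le2H$.

Fix $k$ and drop it from the notation. Let $\sigma,\sigma'$ be the standard deviations of the two coordinates, which we may assume positive. Let $\ell$ be the density of the law of $U$ given $\mathcal G$ with respect to its unconditional law. With norms in $L^2$ of the latter law,

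$$|x|\le4\|\sqrt\ell-1\|,\qquad|\sqrt e-\sigma|\le2\|\sqrt\ell-1\|,\qquad E\|\sqrt\ell-1\|^2\le\iota.$$

The same holds for $V$. Put $\lambda=e/\sigma^2$, $\lambda'=e'/\sigma'^2$ and $\Phi=(\sqrt\lambda-1)^2+(\sqrt{\lambda'}-1)^2$. Then $Ex^2\le C\iota$ and $\sigma^2\sigma'^2E\Phi\le C\nu\iota$.

We have $E\lambda=E\lambda'=E\lambda\lambda'=1$, so $(\lambda-1)(\lambda'-1)$ has mean zero. Its negative part is at most $3\Phi$. Therefore $E|(\lambda-1)(\lambda'-1)|\le6E\Phi$. On the event $\lambda'>2$,

$$\lambda\lambda'\le2|(\lambda-1)(\lambda'-1)|+2(\lambda'-1),\qquad\lambda'-1\le6\Phi .$$

Using $x^2\le e$, we conclude that

$$Ex^2e'\le2\nu Ex^2+\sigma^2\sigma'^2E[\lambda\lambda'1\{\lambda'>2\}]\le C\nu\iota .$$

By symmetry and (4.8), this settles the bounded case.

In general, let $U_k',V_k'$ be the centred versions of $U_k1\{|U_k|\le1\}$ and $V_k1\{|V_k|\le1\}$. The bounded case applies to them. The difference $U^T\bar V-U'^T\bar V'$ is the expectation of $(U-U')^TV+U'^T(V-V')$ given $(U,\Pi)$. By Jensen's inequality and independence, its second moment is bounded by the last term in the lemma. ∎

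### 4.3. Proof of Theorem 2.2

We bound Bayes risks, so we may fix the seed. Let $M$ be the final state. For an integer $J\ge1$, put $\delta=1/J$ and $\chi_j(t)=\chi(Jt-j+1)$, where $\chi\ne0$ is smooth and supported in $(0,1)$.

First take $f=1$, standard normal errors, and $m=c\delta^s\sum_{j\le J}\omega_j\chi_j(x_1)$ with independent uniform signs $\omega_j$. Then

$$\sum_jI(\omega_j;M)\le I(\omega;M)\le\min(B,Cn\delta^{2s}).$$

If $J$ is a large multiple of $\min(B,n^{1/(2s+1)})$, this is at most $J/10$. By Pinsker's inequality, any rule then misclassifies a fixed fraction of the signs on average. The risk is thus at least $c\delta^s$, which gives the first two terms of (2.3).

For the other terms, $J$ is at most a fixed power of $n$ and is chosen at the end.

*Step 1: the prior.* By (A1), $q\ge1/2$ on some cube. Divide this cube into $J^{d-1}$ congruent subcubes $Q$. In each, let $\zeta_Q$ be the difference of two rescaled smooth nonnegative bumps with disjoint supports. Multiply the second bump by a factor in $[1/C,C]$ so that $\int\zeta_Qq=0$. For $k=(j,Q)$, put $\phi_k(\boldsymbol x)=\chi_j(x_1)\zeta_Q(\boldsymbol z)$ and $j(k)=j$. These $J^d$ functions have disjoint supports.

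Let $\rho_1,\dots,\rho_J$ be independent with density $4\sin^2(2\pi\rho)$ on $[0,1/2]$. Given $\rho$, let $(u_k,v_k)$ be independent standard bivariate normal pairs with correlations $\rho_{j(k)}$. With $a=\delta^\beta/\log^2n$ and $b=\delta^s/\log^2n$, define

$$f_u=\exp\Big(a\sum_ku_k\phi_k\Big),\qquad m=b\sum_kv_k\phi_k-ab\sum_k\rho_{j(k)}\phi_k^2 .$$

Call $(u,v)$ *regular* if all its coordinates are at most $\log n$ in absolute value. This fails with negligible probability. For regular $(u,v)$ and large $n$, the density $f_u/\int f_u$ and the function $m$ satisfy (A2) and (A3). Moreover,

$$\alpha(t)=-ab\,c_J\sum_j\rho_j\chi_j(t)^2,\qquad c_J=\sum_Q\int\zeta_Q^2q\ge c.\tag{4.9}$$

Replace observation $i$ by a *slot*. This is a Poisson process of design points with intensity $\Lambda f_u$, where $\Lambda=\log^2n$, listed in random order. The responses are $Y=m(\boldsymbol X)+\varepsilon$, with independent standard normal errors. The slots are independent given $(\rho,u,v)$.

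The estimator receives the first point of each slot, or a fixed value if the slot is empty. Some slot is empty with negligible probability. Given that none is, the estimator sees a random sample from the required model.

*Step 2: the score.* From now on $\rho$ is fixed unless stated otherwise. With sums over the points of slot $i$, put

$$\xi_{ik}=a\Big\{\sum\phi_k(\boldsymbol X)-\Lambda\int\phi_kf_u\Big\},\qquad\eta_{ik}=b\sum\phi_k(\boldsymbol X)\varepsilon,\qquad\gamma_{ik}=ab\sum\phi_k(\boldsymbol X)^2\varepsilon .$$

Also put $w_k=(u_k-\rho_{j(k)}v_k)/(1-\rho_{j(k)}^2)$. For a set $F$ of slots, write $\xi_F=\sum_{i\in F}\xi_i$ and $\eta_F=\sum_{i\in F}\eta_i$.

The bivariate normal density $\varphi$ satisfies $\partial_\rho\varphi=\partial_u\partial_v\varphi=-\partial_v(w\varphi)$. The derivative of the log likelihood of the slots in $v_k$ is $\sum_i\eta_{ik}$. Its derivative in $\rho_j$ is $-\sum_i\sum_{k:j(k)=j}\gamma_{ik}$. Integrating by parts in $v_k$, we find that the score of $M$ for $\rho_j$ is $E(S_j|M)$, where

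$$S_j=\sum_{k:j(k)=j}\sum_i(w_k\eta_{ik}-\gamma_{ik}).$$

The Gaussian tails justify the interchange of derivatives and integrals.

Let $\mathcal I=\sum_jE\{E(S_j|M)\}^2$ be the trace of the Fisher information. We claim that

$$\sup_\rho\mathcal I\lesssim J\quad\Longrightarrow\quad\text{the maximal risk is }\gtrsim\delta^{s+\beta}.\tag{4.10}$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a scalar parameter below by the reciprocal of the expected Fisher information plus the information of the prior. The latter is a constant here. Apply it to each $\rho_j$ with the others fixed, and use Jensen's inequality. For any function $\widehat\rho$ of $M$ this gives

$$J^{-1}\sum_jE(\widehat\rho_j-\rho_j)^2\ge\big(C+J^{-1}\sup_\rho\mathcal I\big)^{-1}.$$

Take for $\widehat\rho$ the least squares coefficients of $\widehat\alpha$ in (4.9), truncated to $[0,1/2]$. Then $\int(\widehat\alpha-\alpha)^2\ge c(ab)^2J^{-1}\sum_j(\widehat\rho_j-\rho_j)^2$. The loss in $\rho$ is bounded, so irregular parameters and empty slots contribute negligibly. This proves (4.10).

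Fix signs $\sigma_1,\dots,\sigma_J$. Write $\langle x,y\rangle=\sum_k\sigma_{j(k)}x_ky_k$ and $S=\sum_j\sigma_jS_j$. Define the seminorm $\mathcal N(Z)=[E\{E(Z|M)\}^2]^{1/2}$. Since $\mathcal I$ is the average of $\mathcal N(S)^2$ over the signs, it suffices to bound $\mathcal N(S)$.

For $0\le\ell\le\bar\ell=\lceil\log_2n\rceil$, let $\mathcal E_\ell$ partition the slots into consecutive blocks of length $2^\ell$, the last possibly shorter. Let $\Omega_\ell$ be the sum of $\langle\xi_i,\eta_{i'}\rangle$ over the ordered pairs that share a block of $\mathcal E_{\ell+1}$ but not a block of $\mathcal E_\ell$. For every $\ell$,

$$S=G_\ell+\sum_{\ell'<\ell}\Omega_{\ell'}+D,\tag{4.11}$$

where

$$G_\ell=\sum_{F\in\mathcal E_\ell}\langle w-\xi_F,\eta_F\rangle,\qquad D=\sum_{i,k}\sigma_{j(k)}(\xi_{ik}\eta_{ik}-\gamma_{ik}).$$

We record a tail bound. Let $|F|\le2T$, $\lambda=T\delta^d$ and $\tau=(1+\lambda)^{1/2}\log^3n$. Given regular $(u,v)$, each coordinate of $\xi_F/a$ or $\eta_F/b$ is a centred compound Poisson variable with variance at most $C\Lambda\lambda$. Its log moment generating function is at most $C\Lambda\lambda\theta^2$ for $|\theta|\le1$. Taking $\theta=\pm\Lambda/\tau$ shows that it exceeds $\tau$ in absolute value with negligible probability.

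All fixed moments of the variables used below are bounded by powers of $n$. By the Cauchy–Schwarz inequality, the contributions of irregular $(u,v)$ and of the last term in Lemma 4.1 will therefore be negligible.

Given $(u,v)$, the summands of $D$ are independent and centred. The Mecke formula for Poisson processes gives

$$E\{(\xi_{ik}\eta_{ik}-\gamma_{ik})^2|u,v\}=E(\xi_{ik}^2|u,v)\,E(\eta_{ik}^2|u,v).$$

Consequently,

$$\mathcal N(D)^2\lesssim a^2b^2n\delta^d.\tag{4.12}$$

*Step 3: pairs of slots.* Let $A,A'$ be disjoint sets of slots. Suppose that the sequence of $nP$ readings can be cut into $N$ consecutive segments, none of which meets both $A$ and $A'$. Let $\sim$ be an equivalence relation on the slots with classes of size at most $2T$, and put $\lambda=T\delta^d$. We claim that

$$\mathcal N\Big(\sum_{i\in A,\ i'\in A',\ i\sim i'}\langle\xi_i,\eta_{i'}\rangle\Big)^2\lesssim NB\,a^2b^2\lambda(1+\lambda).\tag{4.13}$$

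Condition on $(u,v)$ and on the slots outside $A\cup A'$. Let $\Pi$ list the states at the ends of the segments. It has $NB$ bits and includes $M$. The event that $\Pi$ takes a given value requires each segment to carry a specified initial state to a specified final state. It is thus the intersection of an event about $A$ and an event about $A'$. Hence these two sets of slots remain independent given $\Pi$.

Apply Lemma 4.1 with coordinates indexed by a class $F$ and an index $k$, taking

$$U_{F,k}=\sigma_{j(k)}\,\xi_{A\cap F,k}/(a\tau),\qquad V_{F,k}=\eta_{A'\cap F,k}/(b\tau).$$

Here $\nu\lesssim\lambda/\tau^2$, and $U^TE(V|\Pi)=E(U^TV|U,\Pi)$. Jensen's inequality gives (4.13).

Now take $T=2^\ell$, and let $\sim$ be given by $\mathcal E_{\ell+1}$. Let $A,A'$ be the unions of the odd and the even blocks of $\mathcal E_\ell$, in either order. Then $N\le2Pn/T$, so

$$\mathcal N(\Omega_\ell)^2\lesssim BP\,a^2b^2n\delta^d(1+2^\ell\delta^d).\tag{4.14}$$

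*Step 4: the term $G_\ell$.* Condition on $v$ and on the design points in a set $F$ of slots. The $u_k$ are then independent, and the logarithmic derivative of the conditional density of $u_k$ is $\xi_{F,k}-w_k$. Hence the coordinates of $w-\xi_F$ are conditionally independent and centred.

The errors are independent of $u$, $v$ and the design. Taking $F$ to be the set of all slots therefore gives $E(G_{\bar\ell}|M)=0$. By (4.11), (4.12) and (4.14),

$$\mathcal I\lesssim BP\,a^2b^2n\delta^d(1+n\delta^d).\tag{4.15}$$

When $n\delta^d\ge1$ we need a second bound. Choose $\ell$ with $1/2<2^\ell\delta^d\le1$, so that $\mathcal E_\ell$ has at most $3n\delta^d$ blocks. Let $\Pi$ list the states at the ends of all these blocks in all passes. Put $G_F=\langle w-\xi_F,\eta_F\rangle$.

Given $(u,v)$, the $G_F$ are independent and centred. As in Step 3, the blocks are also independent given $(u,v,\Pi)$. For distinct blocks $F,F'$, it follows that

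$$E\{E(G_F|u,v,\Pi)\,E(G_{F'}|u,v,\Pi)\}=EG_FG_{F'}=0 .$$

Therefore

$$\mathcal N(G_\ell)^2\le\sum_{F\in\mathcal E_\ell}E\{E(G_F|u,v,\Pi)\}^2.\tag{4.16}$$

Fix $F$, and condition on $v$ and the design points in $F$. Let $O$ consist of $u$ and all slots outside $F$. Let $\Pi_F$ list the $2P$ states at which $F$ is entered and left. The errors in $F$ are independent of $O$. By the argument of Step 3, they remain so given $\Pi_F$. Moreover, $\Pi$ is a function of $(O,\Pi_F)$.

By Jensen's inequality, the summand in (4.16) is thus at most $E\langle w-\xi_F,\bar\eta_F\rangle^2$, where $\bar\eta_F$ is the expectation of $\eta_F$ given $\Pi_F$ and the conditioning variables. Apply Lemma 4.1 conditionally, with $\nu=1$, $H=2BP$ and

$$U_k=\frac{\sigma_{j(k)}(w_k-\xi_{F,k})}{2\log^3n},\qquad V_k=\frac{\eta_{F,k}}{2b\log^3n}.$$

Since $|w_k|\le2\log n$ for regular $(u,v)$, the tail term has negligible expectation. Each summand in (4.16) is therefore $\lesssim BPb^2$. Together with (4.11), (4.12) and (4.14), this gives

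$$\mathcal I\lesssim BP\,b^2n\delta^d\qquad\text{if }n\delta^d\ge1.\tag{4.17}$$

*Step 5: the choice of $J$.* Evaluate $r_1,r_2,r_3$ at $BP$, and take $J=\lfloor\epsilon^{-1/(s+\beta)}\rfloor$.

If $\epsilon=\min(r_2,r_3)$, then (4.15) gives $\mathcal I\lesssim J$. By (4.10), this completes the proof of (2.3). If $\epsilon=r_1\ge r_0$, then $n\delta^d\ge1$, and (4.17) gives $\mathcal I\lesssim J$. Hence $R\gtrsim r_1$ in that case. Finally, $r_2\ge r_0$ implies $r_2\le r_3$.

When $r\ge r_0$, whichever term attains the maximum in (2.1) is thus a lower bound. With Theorem 2.1 this proves (2.4). The last assertion holds because $n^{-s/(2s+1)}\ge r_0$ for $d\le(s+\beta)(2+1/s)$. ∎

### 4.4. Proofs of Theorems 3.1 and 3.2

Fix the seed, and hence the permutations. The proof of (2.3) used the reading order only in deducing (4.14) from (4.13). In particular, we still have

$$S=G_{\bar\ell}+D+\sum_{i\ne i'}\langle\xi_i,\eta_{i'}\rangle,$$

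with $\mathcal N(G_{\bar\ell})=0$ and with the bound (4.12).

Cut each pass into consecutive blocks of length $2^\ell$, in its own order. Let $e_{p,\ell}(i,i')$ indicate that slots $i$ and $i'$ share such a block in pass $p$. Put $e_\ell=\max_pe_{p,\ell}$. This indicator increases with $\ell$, from $1\{i=i'\}$ to 1. Hence

$$1\{i\ne i'\}=\sum_{\ell<\bar\ell}\{1-e_\ell(i,i')\}\,e_{\ell+1}(i,i').\tag{4.18}$$

Fix $\ell$, and colour each level $\ell$ block of each pass red or blue, independently and with equal probabilities. Let $A$ be the set of slots whose $P$ blocks are all red, and $A'$ the set of slots whose blocks are all blue. No block meets both sets, and

$$1-e_\ell(i,i')=4^P\Pr(i\in A,\ i'\in A').$$

By inclusion and exclusion,

$$e_{\ell+1}=\sum_{\emptyset\ne\Gamma\subset\{1,\dots,P\}}(-1)^{|\Gamma|+1}\prod_{p\in\Gamma}e_{p,\ell+1}.$$

Each product is the indicator of an equivalence relation with classes of size at most $2^{\ell+1}$.

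The level $\ell$ part of $\sum_{i\ne i'}\langle\xi_i,\eta_{i'}\rangle$ in (4.18) is therefore a linear combination of sums of the form (4.13). The absolute values of its coefficients add to at most $8^P$. In each sum, $T=2^\ell$ and $N\le2Pn/T$. The triangle inequality for $\mathcal N$ yields

$$\mathcal I\lesssim64^PPB\,a^2b^2n\delta^d(1+n\delta^d).$$

This is (4.15) with $H$ in place of $BP$. Step 5 above now proves Theorem 3.1.

For Theorem 3.2, let $s=2$ and $\beta=1$. Then $r_0=n^{-3/d}$, and

$$r_1(n^{1/5})=n^{-\frac{18}{5(d+5)}},\qquad r_2(n^{1/5})=n^{-\frac{33}{5(2d+7)}},\qquad r_3(n^{1/5})=n^{-\frac{18}{5(d+7)}}.$$

For $d\le4$, each of $r_0,r_1,r_2$ is at most $n^{-2/5}$, so Theorem 2.1 gives (i). For $d\ge5$, both $r_2$ and $r_3$ are at least $n^{-33/85}$. In the two cases of (ii), $BP$ and $64^PPB$, respectively, equal $n^{1/5+o(1)}$. Thus (2.3) and Theorem 3.1 give (ii). ∎
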